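\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}_s}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\di}{\,\mathrm{d}}

\title{Sharp Information Complexity Bounds for an Optimal Control Problem Governed by a Variational Inequality of the Second Kind}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of an elliptic variational inequality with an $L^1$-term on a convex polytope in dimension $d\le3$ under a global quadratic growth condition. The desired state is bounded, and the desired control has H\"older smoothness $s\in[0,2)$, where $s=0$ means bounded. We prove that the smallest worst-case $L^2$-error with which the difference of the optimal and the desired control can be computed from $N$ linear measurements of the data has the exact order $N^{-(2+s)/(2d)}$, even if the measurements are adaptive and random. No faster rate holds asymptotically for all fixed data either. For $s=0$ this is first order in the mesh size, so that no such method improves the exponent in the finite element estimates of Meyer and Weymuth for $d\le2$. For deterministic algorithms and $s\le1$, the same worst-case barrier applies to the mean value of the optimal state.
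\end{abstract}

\textbf{Keywords:} optimal control, variational inequalities of the second kind, lower bounds, information-based complexity, adaptivity

\textbf{Mathematics Subject Classification (2020):} 49M25, 65K15, 65N30, 65Y20

\section{Introduction}

We ask how accurately a numerical method of any kind can solve the problem
\begin{equation}\label{P}\tag{P}
\left.\begin{aligned}
&\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)} J(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u-u_d\|_{L^2(\Omega)}^2\\
&\text{s.t.}\quad(\nabla y,\nabla(z-y))+\|z\|_{L^1(\Omega)}-\|y\|_{L^1(\Omega)}\ge(u,z-y)\quad\forall z\in H_0^1(\Omega).
\end{aligned}\right\}
\end{equation}
The data are specified in Section~\ref{sec:pre}.

Meyer and Weymuth \cite{MW} analyzed the variational discretization of \eqref{P} by linear finite elements, extending the work of Meyer and Thoma \cite{MT} on the obstacle problem. For $u_d\in L^\infty(\Omega)$, sufficiently regular domains and solutions with quadratic growth, they bound the $L^2$-error of the control by $h$, $h^{1-\varepsilon}$ and $h^{3/4}$ for $d=1,2,3$, up to logarithms. Without the $L^1$-terms the order would be two \cite{Hinze}. Their experiments show the order $3/2$, and they suggest that the order one should appear for adjoint states with no regularity beyond $H^1(\Omega)$. One might therefore hope to do better with adapted meshes, higher polynomial degrees or postprocessing, or at least in weaker norms.

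Lower bounds in this area usually concern a given scheme, such as the counterexamples to the Aubin--Nitsche estimate for the obstacle problem in \cite{CM}. Bounds for all algorithms are the subject of information-based complexity \cite{TWW}. They are well understood for linear elliptic equations, see \cite{Werschulz,DNS,Heinrich}, but we do not know of any for \eqref{P}.

We consider all algorithms that access $(y_d,u_d)$ through $N$ linear functionals. Every Galerkin method is of this type, with $N\sim h^{-d}$ for finite elements on quasi-uniform meshes. Assuming global quadratic growth, a bounded $y_d$ and a desired control of smoothness $s\in[0,2)$, we show that the optimal $L^2$-error for $\bar u-u_d$ is of the exact order
\[
N^{-\alpha},\qquad\alpha:=\frac{2+s}{2d},
\]
for deterministic and for randomized algorithms (Corollary~\ref{cor:main}). For any sequence of algorithms and any prescribed faster rate, a single problem violates that rate (Theorem~\ref{thm:ran}). In the setting of \cite{MW}, where $s=0$, first order is thus a limitation of the problem itself. If $s\le1$, or if $\Omega$ is a box, we also show that no deterministic algorithm can distinguish a certain problem with optimal state zero from one whose optimal state is positive and has a mean value of order $N^{-\alpha}$ (Theorem~\ref{thm:det}). These two problems depend on $N$, but their adjoint states are bounded in $H^2(\Omega)$.

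The reason is an interaction of two scales. Oscillations of $u_d$ with wavelength $h$ escape detection by $N\ll h^{-d}$ measurements. They change the state only by $h^{2+s}$, but where the state is close to zero they act like a rough obstacle. The optimal control reacts on the longer scale $\ell=h^{(2+s)/4}$ and changes by $\ell^2$. The main work is to realize this effect without losing the growth condition.

Section~\ref{sec:pre} collects the assumptions and some basic estimates, and Section~\ref{sec:alg} defines the admissible algorithms. The upper bound is proved in Section~\ref{sec:upper}. Sections~\ref{sec:det} and~\ref{sec:ran} contain the lower bounds. Appendix~\ref{sec:app} provides a probabilistic lemma on adaptive measurements.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Problem Statement}

Let $\Omega\subset\R^d$, $d\in\{1,2,3\}$, be a bounded convex polytope, and fix $\nu>0$ and $s\in[0,2)$. We put $X^0:=L^\infty(\Omega)$, $X^s:=C^{0,s}(\bar\Omega)$ for $0<s\le1$, and $X^s:=C^{1,s-1}(\bar\Omega)$ for $1<s<2$. The norm and the scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $z_\pm:=\max\{\pm z,0\}$. The letters $c,C$ denote positive constants that are independent of $h$ and $N$.

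We write $A:=-\Delta$. The Dirichlet solution operator $G$ of $A$ preserves positivity and maps $L^2(\Omega)$ continuously to $H^2(\Omega)\cap H_0^1(\Omega)\subset C(\bar\Omega)$. The first eigenvalue is $\omega$, and $\phi>0$ is the associated eigenfunction with $\max\phi=1$. Let $S$ be the solution operator of the variational inequality and $f(u):=J(S(u),u)$.

\begin{definition}[Admissible Data]
The class $\DD$ consists of all pairs $(y_d,u_d)$ with $\|y_d\|_{L^\infty}\le1$ and $\|u_d-1\|_{X^s}\le1$ for which there is a $\bar u$ such that
\begin{equation}\label{growth}
f(u)\ge f(\bar u)+\frac\nu8\|u-\bar u\|^2\quad\forall u\in L^2(\Omega).
\end{equation}
We write $\bar y:=S(\bar u)$ and $\bar v:=\bar u-u_d$. The adjoint state is $-\nu\bar v$.
\end{definition}

Condition \eqref{growth} is a global version of \cite[Assumption~4.1]{MW}. Our lower bounds hold a fortiori for every larger class of data.

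For $0<h\le1$ we always set
\begin{equation}\label{scales}
\ell:=h^{(2+s)/4},\qquad\text{so that}\quad h/\ell\to0\quad\text{and}\quad\ell^3/h\to0\quad\text{as }h\to0.
\end{equation}
Given $\hat\psi\in C_c^\infty(B_1)$, disjoint balls $B_h(x_i)\subset\Omega$ and coefficients $|\xi_i|\le3$, we define
\begin{equation}\label{bump}
\psi_\xi(x):=\ell^4\sum_i\xi_i\,\hat\psi\Big(\frac{x-x_i}h\Big).\qquad\text{Then}\quad\|A\psi_\xi\|_{X^s}\le C\|\hat\psi\|_{C^4}.
\end{equation}
This follows by interpolation from $|D^jA\psi_\xi|\le Ch^{s-j}\|\hat\psi\|_{C^4}$, $j=0,1,2$.

\subsection{Known Results}

By \cite[Lemmas~2.2 and~2.3]{MW}, $S:H^{-1}(\Omega)\to H_0^1(\Omega)$ is Lipschitz continuous, and $y\in H_0^1(\Omega)$ equals $S(u)$ if and only if there is a slack variable $q$ with
\begin{equation}\label{slack}
Ay+q=u,\qquad|q|\le1,\qquad qy=|y|.
\end{equation}
For $u\in L^2(\Omega)$ we have $y\in H^2(\Omega)$, and hence $q=u$ a.e.\ on $\{y=0\}$. The next lemma collects standard consequences of monotonicity. Part (c) goes back to \cite{BS}.

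\begin{lemma}\label{lem:S}
Let $u,\tilde u\in L^2(\Omega)$ have the states $y,\tilde y$.
\begin{itemize}
\item[(a)] If $u\ge\tilde u$, then $0\le y-\tilde y\le G(u-\tilde u)$. In particular, $y\ge0$ if $u\ge-1$.
\item[(b)] $\|y-\tilde y\|_{L^\infty}\le2\|G(u-\tilde u)\|_{L^\infty}$.
\item[(c)] $\|A(y-\tilde y)\|_{L^1}\le2\|u-\tilde u\|_{L^1}$.
\item[(d)] $|\{y<0\}|+\|y_-\|_{L^1}\le C\|u_-\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $e:=y-\tilde y$ and $g:=G(u-\tilde u)$. Then $A(e-g)=\tilde q-q$ and $(q-\tilde q)e\ge0$. The test function $(e-g-\|g_-\|_{L^\infty})_+$ vanishes unless $e>0$, so it yields $e\le g+\|g_-\|_{L^\infty}$. This and the symmetric bound give (b) and the upper bound in (a). For the lower bound test with $e_-$, and note that $S(-1)=0$.

Testing with $\max\{-1,\min\{1,e/t\}\}$ and letting $t\searrow0$ shows $\int_{\{e\ne0\}}|q-\tilde q|\le\int_{\{e\ne0\}}|u-\tilde u|$. On $\{e=0\}$ we have $q-\tilde q=u-\tilde u$ a.e. This proves (c).

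Testing \eqref{slack} with $-\min\{1,y_-/t\}$ gives $\int_{\{y<0\}}(1+u)\le0$ in the limit, so that $|\{y<0\}|\le\|u_-\|^2$ by the Cauchy--Schwarz inequality. Finally, (a) with the controls $\max\{u,-1\}$ and $u$ shows $y_-\le G(-1-u)_+$, and $(-1-u)_+\le u_-^2/4$. Integration yields (d).
\end{proof}

The following identity is taken from the proof of \cite[Theorem~5.3]{MW}.

\begin{lemma}\label{lem:id}
Let $(\bar y,\bar q,\bar u)$ and $(y,q,u)$ satisfy \eqref{slack}. Assume that $p:=\nu(u_d-\bar u)\in H^2(\Omega)\cap H_0^1(\Omega)$ and put $\mu:=\bar y-y_d-Ap$. Then
\[
f(u)-f(\bar u)=\frac12\|y-\bar y\|^2+\frac\nu2\|u-\bar u\|^2+(\mu,y-\bar y)+(p,\bar q-q).
\]
\end{lemma}

\begin{proof}
Expand the squares and use $(p,u-\bar u)=(Ap,y-\bar y)+(p,q-\bar q)$.
\end{proof}

Let $[z]_{x,t}$ denote the mean value of $z$ on $B_t(x)$, with $[z]_{x,0}:=z(x)$.

\begin{lemma}\label{lem:mean}
For $0\le t<r$ there is a function $k_{t,r}\ge0$ on $B_r$ such that
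\[
[z]_{x,t}-[z]_{x,r}=\int_{B_r}k_{t,r}(\eta)\,Az(x+\eta)\di\eta\quad\forall z\in H^2(B_r(x)).
\]
It satisfies $\|k_{t,r}\|_{L^2}\le Cr^{2-d/2}$ and, if $t>0$, $\|k_{t,r}\|_{L^\infty}\le Cr^{3-d}/t$.
\end{lemma}

\begin{proof}
Integration by parts gives $-\partial_\varrho[z]_{x,\varrho}=\int\frac{(\varrho^2-|\eta|^2)_+}{2\varrho|B_\varrho|}Az(x+\eta)\di\eta$. This kernel is bounded by $C\varrho^{1-d/2}$ in $L^2$ and by $C\varrho^{1-d}\le Cr^{3-d}\varrho^{-2}$ in $L^\infty$. Now integrate over $\varrho\in(t,r)$.
\end{proof}

\section{Discretizations and Linear Information}\label{sec:alg}

\begin{definition}[Algorithms]
A \emph{deterministic algorithm with $N$ measurements} evaluates $t_j=L_j(y_d,u_d)$ for $j=1,\dots,N$. Here $L_j$ is a continuous linear functional on $L^\infty(\Omega)\times X^s$ that may depend on $t_1,\dots,t_{j-1}$. The output is a function of $t_1,\dots,t_N$. In a \emph{randomized} algorithm the functionals and the output may also depend on a random seed that is independent of the data.
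\end{definition}

In Section~\ref{sec:ran} we assume that the functionals, applied to any fixed data, and the output $\tilde v\in L^2(\Omega)$ are measurable in the seed and the measured values. We denote by $e_N^{\rm det}$ the infimum of $\sup_{\DD}\|\tilde v-\bar v\|$ over all deterministic algorithms with $N$ measurements. The number $e_N^{\rm ran}$ is defined in the same way with randomized algorithms and $\EE\|\tilde v-\bar v\|$.

\begin{remark}\leavevmode
\begin{itemize}
\item Replace $H_0^1(\Omega)$ in \eqref{P} by any subspace with basis $\varphi_1,\dots,\varphi_n$ and write $u=u_d+v$. Up to a constant in the objective, the discrete problem depends only on the numbers $(y_d,\varphi_i)$ and $(u_d,\varphi_i)$. Computing a global minimizer $v_h$ is thus an algorithm with $2n$ measurements, and $\|v_h-\bar v\|$ is the error $\|\bar u_h-\bar u\|$ estimated in \cite{MW}.
\item All data in our lower bounds are continuous, so point values are admissible for $s=0$, too. Hence quadrature is covered, and so is adaptive refinement based on the measured values. All measurements made along the way are counted.
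\item Arithmetic operations are free. Nonlinear measurements, such as exact norms of the data, are not covered.
\end{itemize}
\end{remark}

\section{Error Analysis}\label{sec:upper}

Let $\{\mathcal T_h\}$ be a shape-regular and quasi-uniform family of simplicial meshes, and let $\Pi$ be the elementwise $L^2$-projection onto quadratic polynomials.

\begin{lemma}\label{lem:proj}
If $\|g\|_{X^s}\le1$, then $r:=g-\Pi g$ satisfies $\|r\|_{H^{-1}}\le Ch^{1+s}$ and $\|Gr\|_{L^\infty}\le Ch^{2+s}$.
\end{lemma}

\begin{proof}
The bound $|r|\le Ch^s$ and the first assertion are standard. Let $\Gamma$ be the fundamental solution of $A$, and let $V_T:=\Gamma*(r\mathbf 1_T)$ for an element $T$ with barycenter $x_T$. The moments of $r$ on $T$ vanish up to order two, and $|D^3\Gamma(x)|\le C|x|^{-d-1}$. Hence
\[
|V_T(x)|\le Ch^{2+s}(1+|x-x_T|/h)^{-d-1}.
\]
For $|x-x_T|>2h$ this is Taylor's formula. Otherwise it follows by direct integration, where for $d=2$ the vanishing mean allows us to replace $\Gamma$ by $\Gamma(\cdot/h)$. Thus $V:=\sum_TV_T$ is bounded by $Ch^{2+s}$. Since $Gr-V$ is harmonic with boundary values $-V$, the maximum principle completes the proof.
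\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
For every $N$ there is a nonadaptive deterministic algorithm with $N$ measurements whose output $(\tilde y,\tilde v)$ satisfies
\[
\|\tilde y-\bar y\|_{H^1}+\|\tilde v-\bar v\|\le CN^{-\alpha}\quad\text{for all data in }\DD.
\]
\end{theorem}

\begin{proof}
As $\bar y$ and $\bar v$ are bounded on $\DD$, it suffices to treat large $N$. We measure $\Pi y_d$ and $\Pi u_d$ on a mesh with $h\le CN^{-1/d}$. Let $\tilde v$ be a global minimizer of
\[
\tilde F(v):=\tfrac12\|S(\Pi u_d+v)-\Pi y_d\|^2+\tfrac\nu2\|v\|^2,
\]
and let $\tilde y:=S(\Pi u_d+\tilde v)$. Put $F(v):=f(u_d+v)$ and $y(v):=S(u_d+v)$. Comparison with $v=0$ shows $\|\tilde v\|,\|\bar v\|\le C$. For such $v$, Lemmas~\ref{lem:S}(b) and~\ref{lem:proj} give
\[
F(v)-\tilde F(v)=(\Pi y_d-y_d,y(v))+\text{const}+O(h^{2+s}).
\]
Now we use \eqref{growth}, the inequality $\tilde F(\tilde v)\le\tilde F(\bar v)$, Lemma~\ref{lem:proj} with $s=0$ and Lemma~\ref{lem:S}(c):
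\[
\frac\nu8\|\tilde v-\bar v\|^2\le\big(G(\Pi y_d-y_d),A(y(\tilde v)-y(\bar v))\big)+Ch^{2+s}\le Ch^2\|\tilde v-\bar v\|+Ch^{2+s}.
\]
Thus $\|\tilde v-\bar v\|\le Ch^{1+s/2}$. The state estimate follows from the Lipschitz continuity of $S$ and $\|u_d-\Pi u_d\|_{H^{-1}}\le Ch^{1+s}$.
\end{proof}

\begin{remark}
The argument is the comparison of objectives from \cite{MT,MW}. It works for any bounds on the data and any growth constant. For $s=0$, a bound on $y_d$ in $L^2(\Omega)$ suffices, because $|(\Pi y_d-y_d,y(\tilde v)-y(\bar v))|\le Ch\|y_d\|\,\|\tilde v-\bar v\|$.
\end{remark}

\section{Two Indistinguishable Examples with Regular Adjoint States}\label{sec:det}

In this section we assume that $\phi\in X^s$. This holds for $s\le1$, since $\phi$ is Lipschitz continuous on convex domains, and for all $s$ if $\Omega$ is a box.

We construct a problem in which a vanishing state is slightly cheaper than a positive one. A hidden roughness then reverses this preference. Two small parameters $\varepsilon,\kappa>0$ will be fixed later. The constants $c,C$ do not depend on them, but the meaning of ``small $h$'' may. We put $a:=\kappa\ell^2$.

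\subsection{A Problem with Vanishing Optimal State}

Choose an open set $\Omega_\varepsilon\Subset\Omega$ with $|\Omega\setminus\Omega_\varepsilon|\le\varepsilon$. A \emph{cell} is a closed cube $T\subset\Omega_\varepsilon$ of the grid $\ell\mathbb Z^d$, and $x_T$ is its center. For small $h$ the cells cover $\Omega$ up to a set of measure $2\varepsilon$.

Fix $\hat b\in C_c^\infty(B_{1/2})$ with $A\hat b\ge-1$ everywhere and $A\hat b=-1$ on $B_{1/4}$. It is obtained as the Newton potential of a radial function with zero integral. Fix also $0\le\hat p\in C_c^\infty(B_{1/4})$ with $\hat p=1$ on $B_{1/8}$. We define
\[
b:=\ell^2\sum_T\hat b\Big(\frac{\cdot-x_T}\ell\Big),\quad\rho:=\phi Ab,\quad\lambda:=a(\phi+\rho),\quad p_0:=2\nu a\sum_T\hat p\Big(\frac{\cdot-x_T}\ell\Big).
\]
Then $0\le\lambda\le Ca\phi$ and $\lambda p_0=0$. Moreover, $p_0=2\nu a$ on $Z:=\bigcup_TB_{\ell/8}(x_T)$.

The product rule gives $|A(\phi b)-\rho|\le C_\varepsilon\ell\phi$. Since $G$ is positive and $G\phi=\phi/\omega$, it follows that $|G\rho|+|G^2\rho|\le C_\varepsilon\ell\phi$. With $\theta:=\min\{1/4,\nu\omega^2/16\}$ we set
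\[
g:=a\Big((1+\theta)\phi+\frac{3\omega}2G\rho\Big),\qquad z:=G(g-\lambda)=a\Big(\frac\theta\omega\phi+\frac{3\omega}2G^2\rho-G\rho\Big).
\]
For small $h$ these functions satisfy
\begin{equation}\label{gz}
a\phi\le g\le2a\phi,\qquad\frac\theta{2\omega}a\phi\le z\le\frac{2\theta}\omega a\phi,\qquad|Az|\le Ca\phi.
\end{equation}
Let $\beta:=3\nu\omega/2$ and
\[
\mu_0:=-\nu Ag-z=-\beta\lambda+\nu\omega\big(\tfrac12-\theta\big)a\phi-z.
\]
By \eqref{gz} and the choice of $\theta$ we have $z\le\nu\omega a\phi/8$, and therefore
\begin{equation}\label{mu}
-\beta\lambda\le\mu_0\le Ca\le\beta(2-\lambda).
\end{equation}
The first pair of data is
\[
y_d^0:=-Ap_0-\mu_0,\qquad u_d^0:=1-\lambda+p_0/\nu.
\]
We have $\|y_d^0\|_{L^\infty}\le C\kappa$ and $\|u_d^0-1\|_{X^s}\le C_\varepsilon\ell^{2-s}$. Both norms are at most $1/2$ if $\kappa$ and $h$ are small.

\begin{proposition}\label{prop:zero}
For small $\kappa$ and $h$, the pair $(y_d^0,u_d^0)$ belongs to $\DD$ with $\bar y_0=0$ and $\bar u_0=1-\lambda$.
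\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:id} with $\bar q=\bar u_0$, $p=p_0$ and $\mu=\mu_0$. First, $(p_0,\bar q-q)=(p_0,1-q)\ge0$. The negative part of $\mu_0$ is absorbed by monotonicity, as is done for the obstacle problem in \cite{CW}. Let $w:=u-\bar u_0$. Since $(q-\bar q)y=\lambda y_++(2-\lambda)y_-$, inequality \eqref{mu} implies
\[
(\mu_0,y)\ge-\beta(q-\bar q,y)=-\beta\big((w,y)-\|\nabla y\|^2\big)\ge-\frac\beta{4\omega}\|w\|^2=-\frac{3\nu}8\|w\|^2.
\]
This proves \eqref{growth}.
\end{proof}

\subsection{A Perturbation with Positive Optimal State}

In each ball $B_{\ell/8}(x_T)$ we place the same number $n\ge c(\ell/h)^d$ of disjoint balls $B_h(x_i)$. Their total number is $M\ge ch^{-d}$. Fix $\hat\psi\ne0$ with $\int\hat\psi=0$, so small that $\psi:=\psi_\xi$ from \eqref{bump} satisfies $\|\psi\|_{L^\infty},\|A\psi\|_{X^s}\le1/2$ for all $\xi\in[-1,1]^M$. The second pair of data is
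\[
y_d^1:=y_d^0+\psi,\qquad u_d^1:=u_d^0+A\psi.
\]

\begin{proposition}\label{prop:pos}
There are $\varepsilon,\kappa>0$ such that the following holds for small $h$. If $\xi\in[-1,1]^M$ has at most $\varepsilon M$ entries of modulus less than one, then $(y_d^1,u_d^1)\in\DD$ with $\bar y_1=z+\psi>0$ and $\bar u_1=1+A\bar y_1$.
\end{proposition}

\begin{proof}
\emph{Step 1: Reduction to the contact set.} On $\Omega_\varepsilon$ we have $z\ge c_\varepsilon\kappa\ell^2$, whereas $|\psi|\le C\ell^4$. Hence $\bar y_1>0$ and $\bar y_1=S(\bar u_1)$ with $\bar q=1$. Moreover, $\bar u_1\ge1/2-Ca\ge0$. The functions in Lemma~\ref{lem:id} are
\[
p_1=p_0-\nu g,\qquad\mu_1=z+\mu_0+\nu Ag=0.
\]
By \eqref{gz}, $p_1\ge0$ on $Z$ and $p_1\ge-2\nu a\phi$ everywhere.

Let $(y,q,u)$ satisfy \eqref{slack}, and put $w:=u-\bar u_1$ and $E:=\{y=0\}\setminus Z$. As $u_-\le|w|$, Lemma~\ref{lem:S}(d) gives
\begin{equation}\label{neg}
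|\{y<0\}|+\|y_-\|_{L^1}\le C\|w\|^2.
\end{equation}
Almost everywhere on $E$ we have $0\le1-q=1-u\le|w|+Ca\phi$. Thus
\[
(p_1,1-q)\ge-4\nu a|\{y<0\}|-2\nu\int_Ea\phi(|w|+Ca\phi)\di x.
\]
Lemma~\ref{lem:id}, \eqref{neg} and Young's inequality now yield
\begin{equation}\label{red}
f(u)-f(\bar u_1)\ge\Big(\frac{3\nu}8-Ca\Big)\|w\|^2-Ca^2\int_E\phi^2\di x.
\end{equation}

\emph{Step 2: Contact outside the rough cells.} Call a cell \emph{rough} if at least $n/2$ of its coefficients have modulus one. At most a fraction $2\varepsilon$ of the cells is not rough. So the part $\Omega'$ of $\Omega$ not covered by rough cells has measure at most $C\varepsilon$. On $E$ we have $\bar y_1-y=z\ge ca\phi$, and consequently
\begin{equation}\label{bad}
a^2\int_{E\cap\Omega'}\phi^2\di x\le C|\Omega'|^{1/2}\|y-\bar y_1\|_{L^4}^2\le C\sqrt\varepsilon\,\|w\|^2.
\end{equation}

\emph{Step 3: Contact in a rough cell.} Let $T$ be a rough cell that contains a point $x\in E$. Let $T^*$ be the concentric cube of side $5\ell$, so that $T\subset B_{2\ell}(x)\subset T^*\subset\Omega$. Put $W:=\ell^{-d/2}\|w\|_{L^2(T^*)}$ and $Y:=y-\psi$. Then
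\begin{equation}\label{super}
AY=Az+w+1-q\ge-Ca-|w|.
\end{equation}
Since $A\hat\psi$ takes both signs, there are $0\le\eta_\pm\in C_c^\infty(B_1)$ with $\int\eta_\pm A\hat\psi=\pm1$. If $\xi_i=\pm1$, we test \eqref{super} with $\eta_\pm((\cdot-x_i)/h)$ and obtain
\[
Ch^{-2}\int_{B_h(x_i)}|y|\ge\ell^4h^{d-2}-C\int_{B_h(x_i)}(a+|w|).
\]
Summing over these balls gives
\begin{equation}\label{low}
\ell^{-d}\int_T|y|\ge c\ell^4-Ch^2(a+W).
\end{equation}
On the other hand, $Y(x)=0$. Hence Lemma~\ref{lem:mean} and \eqref{super} imply $[Y]_{x,2\ell}\le C\ell^2(a+W)$. Moreover, $|[\psi]_{x,2\ell}|\le C\ell^3h$, because only the balls meeting $\partial B_{2\ell}(x)$ contribute to this mean. With $|y|=Y+\psi+2y_-$ we arrive at
\[
\ell^{-d}\int_T|y|\le C\ell^2(a+W)+C\ell^3h+C\ell^{-d}\int_{T^*}y_-.
\]
We combine this with \eqref{low}. The terms $\ell^2a=\kappa\ell^4$ and $\ell^3h$ are absorbed for small $\kappa$ and $h$, and Young's inequality for $\ell^2W$ leaves
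\[
\ell^4|T|\le C\int_{T^*}(w^2+y_-)\di x.
\]
The cubes $T^*$ have bounded overlap. Summation and \eqref{neg} show that $a^2|E\setminus\Omega'|\le C\kappa^2\|w\|^2$. Inserting this and \eqref{bad} into \eqref{red} proves \eqref{growth} for small $\varepsilon$, $\kappa$ and $h$.
\end{proof}

\begin{theorem}[Lower Bound for Mean Values]\label{thm:det}
Assume that $\phi\in X^s$. For every deterministic algorithm with $N\ge1$ measurements there are two pairs of data in $\DD$ that produce the same measurements and whose solutions satisfy
\[
\bar y_0=0,\qquad\bar y_1>0\ \text{in }\Omega,\qquad\int_\Omega\bar y_1\di x\ge cN^{-\alpha},\qquad\int_\Omega(\bar u_1-\bar u_0)\di x\ge cN^{-\alpha}.
\]
The data lie in $C^\infty(\Omega)\cap C(\bar\Omega)$, and both adjoint states are bounded by $C$ in $H^2(\Omega)$. The constants do not depend on $N$ or the algorithm.
\end{theorem}

\begin{proof}
Take $h=c_*N^{-1/d}$, with $c_*$ so small that both propositions apply and $N\le\varepsilon M$. Let $L_1,\dots,L_N$ be the functionals that the algorithm uses for $(y_d^0,u_d^0)$. As in the classical computation of the widths of a cube \cite{Pinkus}, we choose a vertex $\xi$ of the polytope
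\[
\{\xi\in[-1,1]^M:L_j(\psi_\xi,A\psi_\xi)=0,\ j=1,\dots,N\}.
\]
It has at most $N$ entries of modulus less than one, so Proposition~\ref{prop:pos} applies. By induction on $j$, the algorithm uses the same functionals and obtains the same values for $(y_d^1,u_d^1)$. We have $\int\bar y_1=\int z\ge ca$ and $\int(\bar u_1-\bar u_0)=\int g\ge ca$, where $a=\kappa h^{1+s/2}\ge cN^{-\alpha}$. Finally, $|Ap_0|+|Ap_1|\le C$.
\end{proof}

\begin{remark}
On one of the two problems, every approximation of the mean value of the state is wrong by $cN^{-\alpha}/2$. By Theorem~\ref{thm:upper}, the optimal deterministic order for the state is therefore the same in $H^1(\Omega)$, in $L^2(\Omega)$ and for the mean value. In particular, no duality argument can improve the order uniformly on $\DD$, even if the adjoint states are known to be bounded in $H^2(\Omega)$.
\end{remark}

\section{Lower Bounds for Randomized Algorithms and Fixed Data}\label{sec:ran}

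The preceding examples depend on $N$, and a random measurement could distinguish them. We now hide many small spikes in random noise. No assumption on $\phi$ is needed, and the desired state is the constant
\[
y_d:=-m,\qquad m:=\min\big\{1,\nu/(2\|G1\|_{L^\infty})\big\}.
\]
The first lemma rests on the convexity that is known for the obstacle problem when the desired state lies below the obstacle, cf.\ \cite{MT,CW}.

\begin{lemma}\label{lem:convex}
Let $0\le u_d\in L^\infty(\Omega)$ and $S(u_d)\le m$. Then \eqref{growth} holds, and $0\le\bar y\le S(u_d)$.
\end{lemma}

\begin{proof}
Let $U:=\{u:-1\le u\le u_d\}$. By Lemma~\ref{lem:S}(a), $0\le S(u)\le S(u_d)$ on $U$. Let $u_t$ be a convex combination of two elements of $U$, and let $y_t$ be the same combination of their states. Then $y_t=S(Ay_t+1)$ and $Ay_t+1\ge u_t$, so that $0\le S(u_t)\le y_t$. Hence $f-\frac\nu2\|\cdot\|^2$ is convex on $U$, and there is a $\bar u\in U$ with $f(u)\ge f(\bar u)+\frac\nu2\|u-\bar u\|^2$ on $U$.

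For general $u$, let $u'$ be its pointwise projection onto $U$ and $r:=(-1-u)_+$. Since $u\ge u'-r$, Lemma~\ref{lem:S}(a) gives $S(u)\ge S(u')-Gr$. With $0\le S(u')+m\le2m$ we obtain
\begin{align*}
\tfrac12\|S(u)+m\|^2&\ge\tfrac12\|S(u')+m\|^2-2m\|G1\|_{L^\infty}\|r\|_{L^1},\\
\tfrac\nu2\|u-u_d\|^2&\ge\tfrac\nu2\|u'-u_d\|^2+\tfrac\nu2\|u-u'\|^2+\nu\|r\|_{L^1}.
\end{align*}
Therefore $f(u)\ge f(u')+\frac\nu2\|u-u'\|^2\ge f(\bar u)+\frac\nu4\|u-\bar u\|^2$.
\end{proof}

Below, $\varepsilon_0$ and $c_0$ are the absolute constants from Lemma~\ref{lem:info}. All errors are measurable, since $\bar v$ depends continuously on $u_d$ within $\DD$ by \eqref{growth}.

\begin{proposition}\label{prop:local}
Let $Q\Subset\Omega$ be an open ball and $0<\vartheta\le1$. There is a $c_*=c_*(Q,\vartheta)>0$ and, for every $N\ge1$, a random function $\chi\in C_c^\infty(Q)$ with $0\le\chi\le m$ and $\|A\chi\|_{X^s}\le\vartheta$ that has the following property. Let $\chi'\in H^2(\Omega)\cap H_0^1(\Omega)$ be fixed with
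\[
\chi'=0\text{ in }Q,\qquad0\le\chi'\le m,\qquad\|A\chi'\|_{X^s}\le1-\vartheta,
\]
and put $u_d:=1+A(\chi+\chi')$. Then $(-m,u_d)\in\DD$, and every deterministic algorithm with $N$ measurements satisfies
\[
\PP\big(\|\tilde v-\bar v\|\ge c_*N^{-\alpha}\big)\ge c_0.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: The data.} Choose nonnegative $p,\lambda_0\in C_c^\infty(Q)$ that are radial about the center of $Q$ and satisfy $\int p=\nu\int\lambda_0$. We require that $p$ is positive at the center and that $\lambda_0$ is supported in an annulus surrounding the support of $p$. Then $b:=G(p/\nu-\lambda_0)$ belongs to $C_c^\infty(Q)$, is radially nonincreasing and is positive at the center. After multiplication of $p$ and $\lambda_0$ by a small constant, we have
\[
0\le b\le m/2,\qquad\|Ab\|_{X^s}\le\vartheta/2,\qquad|Ap|\le m/2.
\]
Let $D\subset Q$ be a closed cube on which $p$ and $b$ are positive. Note that $\lambda_0=0$ on $D$. Fix $\hat\psi$ with $0\le\hat\psi\le\tau$ and $\hat\psi=\tau$ on $B_{1/2}$, where $\tau>0$ is so small that the bound in \eqref{bump} is at most $\vartheta/2$.

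Two parameters $R\ge2$ and $\Lambda\ge4R$ will be fixed later. Constants may depend on the objects chosen so far, but they depend on $R$ only if this is indicated, and never on $\Lambda$ or $\chi'$. We take $h$ small depending on $R$ and $\Lambda$, and put $r:=R\ell$.

Choose $K\ge c(\Lambda\ell)^{-d}$ disjoint open cubes of side $\Lambda\ell$ in $D$, called \emph{blocks}. In the concentric cube of half the side of each block, place $n\ge c(\Lambda\ell/h)^d$ points $x_i$ on a grid of width $3h$. Then $M:=Kn\ge ch^{-d}$, and $B_r(x_i)$ lies in the block of $x_i$. Let the set $I$ and the vector $\xi$ be random as in Lemma~\ref{lem:info}, with the blocks as groups. Thus $I$ contains at most one index per block, $2<\xi_i<4$ for $i\in I$, and $|\xi_i|<1$ otherwise. We set
\[
\psi:=\psi_{(1-\xi_i)_i},\qquad\chi:=b+\psi.
\]
For small $h$ we have $0\le\chi\le m$. Moreover, $u_d\ge0$ and $S(u_d)=\chi+\chi'\le m$. By Lemma~\ref{lem:convex} the data belong to $\DD$, and $0\le\bar y\le\chi$ in $Q$. In particular, $\bar y|_Q$ has compact support in $Q$.

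\emph{Step 2: An energy bound.} For a triple satisfying \eqref{slack}, put
\[
Y:=y-\psi,\qquad w:=u-u_d+p/\nu,\qquad\lambda:=1-q\ge0.
\]
In $Q$ we have $AY=w+\lambda-\lambda_0$, and hence $(p,w)=(Ap,Y)-(p,\lambda)$. Up to a term that depends only on the data, the contribution of $Q$ to $J(y,u)$ is therefore
\[
\mathcal E:=\int_Q\tfrac12y^2+(m-Ap)Y+\tfrac\nu2w^2+p\lambda\di x.
\]
Fix $0\le\hat\zeta\in C_c^\infty(B_2)$ with $\hat\zeta=1$ on $B_1$, and let $\zeta:=3\tau\ell^4\sum_{i\in I}\hat\zeta((\cdot-x_i)/\ell)$. Then $\psi+\zeta$ is nonnegative and supported in $D$. We may thus replace the optimal triple in $Q$ by $y=\psi+\zeta$, $q=1-\lambda_0$, $u=Ay+q$, and leave it unchanged outside $Q$. The new triple satisfies \eqref{slack}, and it has $Y=\zeta$, $w=A\zeta$ and $p\lambda=0$ in $Q$. By optimality, the optimal triple satisfies
\[
\mathcal E\le C(\ell^8+K\ell^{4+d}).
\]

From now on $Y$, $w$ and $\lambda$ belong to the optimal triple. Since $\bar y\ge0$, we have $Y\ge0$ outside the balls $B_h(x_i)$. In each of these balls $AY\ge w$. Testing with $Y_-$ and using Poincar\'e's inequality, we find $\|Y_-\|_{L^2(B_h(x_i))}\le Ch^2\|w\|_{L^2(B_h(x_i))}$. Consequently,
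\[
\int_Q(m-Ap)Y\ge\frac m2\int_Q|Y|-Ch^2\|w\|_{L^2(Q)}\ge\frac m2\int_Q|Y|-\frac\nu4\int_Qw^2-Ch^4.
\]
As $K\ell^d\ge c\Lambda^{-d}$ and $h/\ell\to0$, we conclude for small $h$ that
\begin{equation}\label{energy}
\int_Q(|Y|+w^2)\di x+\int_D\lambda\di x\le CK\ell^{4+d}.
\end{equation}

\emph{Step 3: The optimal control reveals the spikes.} Call a block \emph{regular} if the integral of $|Y|+\lambda$ over it is at most $C_1\ell^{4+d}$. By \eqref{energy} we can fix $C_1$ such that fewer than $c_0K/2$ blocks are not regular. Let $i\in I$ lie in a regular block, and let $k:=k_{h/2,r}(\cdot-x_i)$, extended by zero. On $B_{h/2}(x_i)$ we have $Y\ge-\psi\ge\tau\ell^4$. Lemma~\ref{lem:mean} gives
\[
(k,w)=[Y]_{x_i,h/2}-[Y]_{x_i,r}-(k,\lambda)\ge\ell^4\big(\tau-CR^{-d}-CR^{3-d}\ell^3/h\big).
\]
We now fix $R$ so large that, by \eqref{scales}, the right-hand side is at least $\tau\ell^4/2$ for small $h$. Since $\|k\|\le Cr^{2-d/2}$, it follows that
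\begin{equation}\label{signal}
\|w\|_{L^2(B_r(x_i))}\ge2\sigma,\qquad\text{where }\sigma^2:=c_R\,\ell^{4+d}.
\end{equation}

\emph{Step 4: Conclusion.} From the output $\tilde v$ we form $\tilde w:=\tilde v+p/\nu$ and
\[
\tilde I:=\{i:\|\tilde w\|_{L^2(B_r(x_i))}\ge\sigma\}.
\]
Put $\hat I:=\tilde I$ if $|\tilde I|\le\varepsilon_0M$, and $\hat I:=\emptyset$ otherwise. Suppose that
\begin{equation}\label{accurate}
\|\tilde v-\bar v\|^2<c_0K\sigma^2/2.
\end{equation}
Since $\tilde w-w=\tilde v-\bar v$, estimate \eqref{energy} yields $\|\tilde w\|_{L^2(Q)}^2\le C_RK\sigma^2$. Every point lies in at most $C(r/h)^d$ of the balls $B_r(x_i)$. Hence
\[
|\tilde I|\le C_RK(\ell/h)^d\le C_R\Lambda^{-d}M.
\]
We fix $\Lambda$ such that this is at most $\varepsilon_0M$, so that $\hat I=\tilde I$. The balls $B_r(x_i)$, $i\in I$, are disjoint. By \eqref{signal}, every $i\in I\setminus\hat I$ in a regular block contributes at least $\sigma^2$ to the squared error. Thus \eqref{accurate} implies $|I\setminus\hat I|<c_0K$.

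Finally, take $h$ to be a sufficiently small multiple of $N^{-1/d}$, so that also $N\le\varepsilon_0M$. The data depend affinely on $\xi$, so $\hat I$ is computed from $N$ adaptive linear measurements of $\xi$. By Lemma~\ref{lem:info}, \eqref{accurate} fails with probability at least $c_0$. This is the assertion, because $K\sigma^2\ge c_R\Lambda^{-d}h^{2+s}$.
\end{proof}

We pass to randomized algorithms by Bakhvalov's averaging argument, cf.\ \cite{TWW}.

\begin{theorem}[Lower Bound for the Control]\label{thm:ran}
Let $y_d=-m$.
\begin{itemize}
\item[(a)] There is a $c>0$ such that, for every randomized algorithm with $N\ge1$ measurements, some $u_d\in C^\infty(\bar\Omega)$ with $(y_d,u_d)\in\DD$ satisfies $\EE\|\tilde v-\bar v\|\ge cN^{-\alpha}$.
\item[(b)] For each $N$, let $\tilde v_N$ be the output of a randomized algorithm with $N$ measurements, and let $0<\delta_N\to0$. Then there is a single $u_d\in C(\bar\Omega)$ with $(y_d,u_d)\in\DD$ such that
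\[
\limsup_{N\to\infty}\frac{\EE\|\tilde v_N-\bar v\|}{\delta_NN^{-\alpha}}=\infty.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For (a), apply Proposition~\ref{prop:local} with a fixed ball, $\vartheta=1$ and $\chi'=0$ to each value of the seed. By Fubini's theorem, the expected error is at least $c_0c_*N^{-\alpha}$ on average over $\chi$, and hence for some $\chi$.

For (b), choose disjoint balls $Q_j\Subset\Omega$, $j\ge1$, and put $c_j':=c_*(Q_j,2^{-j})$. Choose $N_1<N_2<\dots$ with $j\delta_{N_j}\le c_0c_j'/2$. Let $\chi_j$ be independent random functions as in Proposition~\ref{prop:local} for $Q_j$, $2^{-j}$ and $N_j$, and set
\[
u_d:=1+\sum_jA\chi_j.
\]
The series converges in $X^s$. Let $\pi_j(u_d)$ be the probability, with respect to the seed, that $\|\tilde v_{N_j}-\bar v\|\ge c_j'N_j^{-\alpha}$. We condition on the seed and on $\chi':=\sum_{i\ne j}\chi_i$. The proposition then shows that $(y_d,u_d)\in\DD$ and that the mean of $\pi_j$ over $u_d$ is at least $c_0$. Since $\pi_j\le1$, Fatou's lemma gives the same bound for the mean of $\limsup_j\pi_j$. Hence some realization $u_d$ has $\pi_j(u_d)\ge c_0/2$ for infinitely many $j$. For these $j$, the expected error is at least $j\delta_{N_j}N_j^{-\alpha}$.
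\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:ran}(a) together determine the complexity.

\begin{corollary}[Optimal Convergence Rate]\label{cor:main}
For every bounded convex polytope in dimension $d\le3$, every $\nu>0$ and every $s\in[0,2)$, the optimal errors on $\DD$ satisfy
\[
cN^{-(2+s)/(2d)}\le e_N^{\rm ran}\le e_N^{\rm det}\le CN^{-(2+s)/(2d)}\quad\forall N\ge1.
\]
\end{corollary}

\begin{remark}\leavevmode
\begin{itemize}
\item The estimate in \cite[Theorem~4.5]{MW} concerns fixed data, with a constant that may depend on them. Theorem~\ref{thm:ran}(b) with $s=0$ shows that, even in this sense, no method based on $O(h^{-d})$ linear measurements has the error $O(h^{1+\varepsilon})$ for all data. Nonconvexity is not the cause, since $f$ is strongly convex on the set $U$ in Lemma~\ref{lem:convex}.
\item For $d=3$ and $s=0$, Theorem~\ref{thm:upper} attains the order one, compared with $3/4$ in \cite{MW}. Its algorithm discretizes only the data, and we make no claim about the finite element method in this case.
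\item Our lower bounds leave room for better rates when $u_d$ is smoother than assumed here. They also do not cover randomized algorithms for the state.
\end{itemize}
\end{remark}

\appendix
\section{Locating Spikes in Bounded Noise}\label{sec:app}

The following lemma is modeled on the support recovery bound of Arias-Castro, Cand\`es and Davenport \cite[Theorem~3]{ACD}, where each measurement carries Gaussian noise. Our measurements are exact, and the noise is part of the data. It must therefore be bounded, and truncating Gaussian noise would cost a logarithm. We use a measure-preserving shift along the fibers of the information instead. For a related use of such fibers with a compactly supported prior, see \cite{Krieg}.

\begin{lemma}\label{lem:info}
Split $M=Kn$ indices into $K$ groups of size $n$. Independently for each group, let the random set $I$ contain no index of the group with probability $1/2$, and one uniformly chosen index otherwise. Let $g_1,\dots,g_M$ be independent of $I$ and of each other, with a density $\varphi$ proportional to $(1-t^2)_+^4$. Put $\xi:=g+3\cdot\mathbf 1_I\in\R^M$.

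There are absolute constants $\varepsilon_0,c_0\in(0,1)$ with the following property. If $N\le\varepsilon_0M$, and if a set $\hat I$ of at most $\varepsilon_0M$ indices is computed measurably from $N$ adaptive linear measurements of $\xi$, then
\[
\PP(|I\setminus\hat I|\ge c_0K)\ge c_0.
\]
\end{lemma}

\begin{proof}
By Gram--Schmidt orthogonalization we may assume that the measurements are $t_j=a_j\cdot\xi$ with orthonormal vectors $a_j$, where $a_j$ is a measurable function of $t_1,\dots,t_{j-1}$. Choose, measurably in the same variables, orthogonal matrices $O_j$ whose first $j$ rows are $a_1,\dots,a_j$. The passage from $O_j\xi$ to $O_{j+1}\xi$ keeps the first $j$ coordinates and applies to the others an orthogonal map that depends only on the first $j$. By Fubini's theorem, $\xi\mapsto O_N\xi$ is therefore a bijection of $\R^M$ that preserves the Lebesgue measure.

Let $P=P(\xi)$ be the orthogonal projection onto the span of $a_1,\dots,a_N$, and put
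\[
v^i:=3Pe_i,\qquad\Theta_i(\xi):=\xi+3e_i-v^i.
\]
In the coordinates $O_N\xi$, the map $\Theta_i$ translates the last $M-N$ coordinates by a vector that depends only on the first $N$. So it is a measure-preserving bijection, and it changes neither the measurements nor $\hat I$.

Let $\Phi(g):=\prod_k\varphi(g_k)$ and $d_k:=1-|g_k|$. We have $|(\log\varphi)^{(j)}(t)|\le C(1-|t|)^{-j}$ for $j=1,2$. If $\sum_kv_k^2/d_k^2\le1/4$, then $|v_k|\le d_k/2$, and Taylor's formula gives
\[
\log\Phi(g-v)\ge\log\Phi(g)-|v\cdot\nabla\log\Phi(g)|-C.
\]
Since $P$ is an orthogonal projection of rank $N$,
\begin{align*}
\sum_i\sum_k\frac{(v_k^i)^2}{d_k^2}&=9\sum_k\frac{P_{kk}}{d_k^2}\le9\sqrt N\Big(\sum_kd_k^{-4}\Big)^{1/2},\\
\sum_i\big(v^i\cdot\nabla\log\Phi(g)\big)^2&\le9|\nabla\log\Phi(g)|^2\le C\sum_kd_k^{-2}.
\end{align*}
Because $\EE d_k^{-4}<\infty$, the expectations of these sums are at most $C\sqrt{\varepsilon_0}M$ and $CM$. We apply Markov's inequality with a uniformly distributed index $i$. For small $\varepsilon_0$ it provides an absolute constant $c_1\in(0,1)$ such that the events
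\[
F_i:=\{i\notin\hat I,\ \Phi(g-v^i)\ge c_1\Phi(g)\}
\]
satisfy $\sum_i\PP(F_i)\ge3M/4$. Let $F_i'$ be the part of $F_i$ on which $I$ misses the group of $i$. Then $\sum_i\PP(F_i')\ge M/4$.

Fix a possible value $I_0$ of $I$ that misses the group of $i$. We have $\PP(I=I_0\cup\{i\})=\PP(I=I_0)/n$. The conditional density of $\xi$ given $I=I_0\cup\{i\}$, evaluated at $\Theta_i(\xi)$, equals $\Phi(g-v^i)$ with $g=\xi-3\cdot\mathbf 1_{I_0}$. The substitution $\Theta_i$ thus yields
\[
\PP(I=I_0\cup\{i\},\ i\notin\hat I)\ge\frac{c_1}n\,\PP(F_i\cap\{I=I_0\}).
\]
Summing over $I_0$ and $i$, we obtain $\EE|I\setminus\hat I|\ge c_1K/4$. Since $|I|\le K$, the assertion follows with $c_0=c_1/8$.
\end{proof}

\end{document}
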